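# Warm-Started Robust ERM Does Not Robustly Learn VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Montasser (2026) showed that VC classes are adversarially robustly learnable from $O(d^\star)$ calls to a robust empirical risk minimization (RERM) oracle, where $d^\star$ is the dual VC dimension. The oracle is assumed to be a fixed function of its input. We show that no number of examples or calls can replace this assumption.

Suppose the oracle always returns an exact minimizer, but breaks ties using its previous answer, as a warm-started optimizer may. For the balls of any norm on $\mathbb R^p$ with $p\ge2$, no learner with bounded resources then beats random guessing on all classes of VC dimension 10. For Euclidean balls, VC dimension 2 suffices. The worst-case number of calls becomes $\Theta(2^L)$, where $L$ is the Littlestone dimension. The real line is an exception: there, $d^\star+1$ calls still suffice. We also extend the $\Omega(d^\star)$ lower bound for fixed oracles, known for a specially designed perturbation map, to every norm in every dimension.

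## 1 Introduction

A predictor is robust on an example if it labels every allowed perturbation of that example correctly. Let $\mathcal X$ be an instance space with labels $\pm1$, and let $\mathcal U(x)\subseteq\mathcal X$ be the nonempty set of perturbations of $x$. The robust loss and robust risk of a predictor $h$ are

$$\ell(h;x,y)=\mathbf 1\{\exists z\in\mathcal U(x):h(z)\ne y\},\qquad \mathrm R_{\mathcal U}(h;P)=\mathbb E_{(X,Y)\sim P}\,\ell(h;X,Y).$$

A distribution $P$ is *robustly realizable* by a class $\mathcal F$ if some $f^\star\in\mathcal F$ has robust risk zero. An *RERM oracle* for $\mathcal F$ receives a finite nonempty dataset and returns a member of $\mathcal F$ with the least total robust loss on it. This is the usual idealization of adversarial training. We write $d$, $d^\star$ and $L$ for the VC, dual VC and Littlestone dimensions of $\mathcal F$. Recall that $d^\star<2^{d+1}$ (Assouad, 1983).

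Montasser, Hanneke, and Srebro (2019) showed that a single RERM can fail when $d=1$, but that a suitable ensemble learns every VC class. Montasser (2026) proved that bagging $O(d^\star)$ RERMs attains the optimal risk $O(d/n)$ from $n$ examples, and that $\Omega(d^\star)$ calls can be necessary. Hanneke and Shaeiri (2026) obtained the optimal rate independently, and also settled the agnostic case.

All these guarantees treat the oracle as a fixed function of the query. Ordinary PAC learning needs no such assumption, because one call suffices and every minimizer generalizes. A robust learner, however, calls its oracle many times. An optimizer that is run many times is often started from its last solution (Ash and Adams, 2020), and ensembles are sometimes collected along one training run (Huang et al., 2017). Each answer may then be an exact minimizer, while the choice among minimizers depends on the past. We therefore ask:

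*Does robust learning reduce to finding robust empirical risk minimizers, or only to finding them without memory of earlier runs?*

### 1.1 Main Results

We use the black-box model of Montasser (2026, Theorem 2). The learner knows $\mathcal U$ and a family $\mathscr F$ that contains the class. It receives an i.i.d. sample, queries arbitrary datasets adaptively, and sees each answer on all of $\mathcal X$. It may be randomized and may output any predictor. We distinguish three kinds of oracle.

- A *stateless* oracle is a fixed function of the query.
- A *stateful* oracle may also use earlier queries and answers.
- A *warm-started* oracle is a stateful oracle that is a fixed function of the query and its previous answer.

Every answer is an exact RERM, and the oracle sees the sample only through the queries. By *the balls of a norm* we mean $\mathcal U(x)=\{z:\|z-x\|\le1\}$.

**Theorem 1 (Lower bound).** *Let $\mathcal U$ be the balls of any norm on $\mathbb R^p$, $p\ge2$. For all integers $q,n\ge1$ and every $\varepsilon>0$, there is a finite family $\mathscr F$ of finite classes of VC dimension at most 10, each with a warm-started RERM oracle, with the following property. For every learner that uses $n$ examples and at most $q$ calls, there are a class $\mathcal F\in\mathscr F$ and a robustly realizable $P$ on which its output $\hat h$ satisfies*

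$$\mathbb E\,\mathrm R_{\mathcal U}(\hat h;P)\ge\tfrac12-\varepsilon.$$

*If the unit ball is not a polytope, the classes can be chosen with $d\le2$ and $L\le\log_2q+2$.*

A random constant predictor has expected risk $1/2$, so the oracle gives essentially no advantage. The dimensions $d$ and $d^\star$ stay bounded while $q$ and $n$ are arbitrary.

Bagging and boosting query only datasets made of training examples. For such learners, the same construction bounds the sample complexity.

**Corollary 1 (Unlimited calls).** *Let $\mathcal U$ be the Euclidean balls in $\mathbb R^p$, $p\ge2$. For all $n\ge1$ and $\varepsilon>0$, there is a finite family of classes with $d\le2$ and $L\le\log_2n+2$, each with a stateful oracle, with the following property. Every learner that uses $n$ examples and queries only datasets made of them has worst-case expected robust risk at least $\frac12-\varepsilon$, however many calls it makes.*

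The exponential dependence on $L$ is tight, and the following algorithm attains it.

> **Algorithm 1: Voting on Fresh Batches**
>
> **Input:** $qm$ examples and a possibly stateful RERM oracle.
> 1. Split the sample into disjoint batches $S_1,\dots,S_q$ of size $m$.
> 2. For $t=1,\dots,q$, query $S_t$ and receive $f_t$.
>
> **Output:** The majority vote of $f_1,\dots,f_q$.

The *threshold dimension* $\tau$ is the largest $k$ for which there are $f_1,\dots,f_k\in\mathcal F$ and points $z_1,\dots,z_k$ with $f_i(z_j)=+1$ exactly when $i\le j$. Binary search shows that $\tau<2^{L+1}$ (see Alon et al., 2019). In upper bounds we take $d\ge1$ and make the usual measurability assumptions.

**Theorem 2 (Upper bound).** *Let $q\ge4\tau$; for example, $q=2^{L+3}$. For every $\mathcal U$, every stateful oracle and every robustly realizable $P$, Algorithm 1 has expected robust risk*

$$O\!\left(\frac{d\,(d^\star\log q+\log 2m)}{m}\right).$$

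Thus $2^{L+3}$ calls always suffice, while $2^{L-2}$ calls can fail when $d=2$. For $d=2$ and constant accuracy, Algorithm 1 uses $O(L2^L)$ examples, which matches Corollary 1 up to a factor $O(L)$.

Our last result shows that Theorem 1 needs $p\ge2$. It also shows that norm balls do not make stateless oracles cheaper.

**Theorem 3 (The line, and stateless oracles).**

*(a) Let $\mathcal U(x)=[x-1,x+1]$ on $\mathbb R$, and let $q=d^\star+1$. There is a learner that uses $qm$ examples and $q$ calls to any stateful oracle, and has expected robust risk $O(qd(q+\log m)/m)$ on every robustly realizable $P$.*

*(b) For the balls of any norm on $\mathbb R^p$, $p\ge1$, the risk bound of Theorem 1 holds with stateless oracles, for classes with $d^\star\le2q+3$ and $d\le1+\log_2(q+1)$.*

The table lists the resulting worst-case numbers of calls. The stateless upper bounds are those of Montasser (2026).

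| Perturbations | Stateless oracle | Stateful oracle |
|---|---|---|
| Intervals in $\mathbb R$ | $\Theta(d^\star)$ | $\Theta(d^\star)$ |
| Polytope balls, $p\ge2$ (such as $\ell_1,\ell_\infty$) | $\Theta(d^\star)$ | Unbounded at $d\le10$; at most $O(2^L)$ |
| All other balls (such as $\ell_2$) | $\Theta(d^\star)$ | $\Theta(2^L)$, already at $d=2$ |

## 2 Discussion, Implications, and Related Work

**Existing robust learners.** Theorem 1 does not contradict Montasser (2026) or Hanneke and Shaeiri (2026), who explicitly fix a deterministic RERM rule. It shows that no other resampling scheme or aggregation rule can dispense with their assumption. The constructions are worst-case, and we make no claim about any particular optimizer. They also use very fine geometric scales, so they do not address learning with tolerance (Ashtiani, Pathak, and Urner, 2023).

**Earlier oracle lower bounds.** The closest result is Theorem 2 of Montasser (2026), which shows that $d^\star-1$ calls can be insufficient. Its perturbation sets are all subsets of abstract blocks. From that proof we borrow the use of many independent blocks, and the way a target is hidden among random sets of indices. Montasser, Hanneke, and Srebro (2020) proved a lower bound for *non-robust* oracles that is logarithmic in the number of perturbations. Our oracle solves the robust problem exactly.

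**Online learning with an oracle.** Bounds exponential in $L$ also arise in online learning with an ERM or consistency oracle (Assos et al., 2023; Kozachinskiy and Steifer, 2024). Like Assos et al., we extract a threshold pattern from successive oracle answers. In their setting the examples are adversarial. Here they are i.i.d., and the Littlestone dimension enters only through the oracle's memory.

**Dependence within ensembles.** Larsen, Pabbaraju, and Shetty (2026) make the members of an ensemble dependent by inserting correctly labeled data. In ordinary binary classification this costs a logarithmic factor. We leave the data untouched, and dependence through tie-breaking alone prevents robust learning.

## 3 Technical Overview

### 3.1 Lower Bounds

**Hypotheses that record their history.** We index hypotheses by words. The robust loss of a hypothesis on any example depends only on its last letter. The oracle can therefore answer any query by appending an optimal letter to its previous word. The earlier letters control *where* in a ball the hypothesis errs.

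**Nested errors.** On a typical unseen ball, each answer errs on a small part of the set on which its predecessor erred. Thus all $q$ answers share an error. Sets nested along a tree have bounded VC dimension, whatever the depth of the tree.

**Hiding the shared error.** A shared error defeats majority voting, but another learner might repair it. We rule this out with a *gadget*: a random example for which the same $q$ answers are equally well explained by two intersecting balls with opposite labels. If the unit ball has many extreme points, we place the errors there. For polytopes we hide the position of the ball instead.

### 3.2 Upper Bounds

An RERM on a fresh batch is usually correct at perturbations selected before that batch was drawn. We select one representative for each pattern of the earlier answers. A perturbation misclassified $k$ times then yields a threshold pattern of size $k$.

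On the line, we can select representatives as close as possible to the endpoints. They then lie in the overlap with any competing interval. If two intervals with opposite labels are both plausible, their overlap must contain all $2^q$ patterns.

## 4 Proof of Theorem 1: Lower Bound for Warm-Started Oracles

### 4.1 Construction

**Parameters.** Fix $0<\gamma<1/10$. Put $\delta=\gamma/q$ and $K=\lceil q/(\gamma\delta^n)\rceil$. Choose an integer $N\ge n/\gamma$ with $2^KK^qe^{-2\gamma^2N}\le\gamma$. Let $B$ be the unit ball.

**Words.** The construction has two modes. In each, we specify a set $\Sigma$ of words over $[K]$, and a word $w[t]\in\Sigma$ for every $w\in[K]^q$ and $t\in[q]$.

- In the *warm* mode, $\Sigma$ consists of the nonempty words of length at most $q$, and $w[t]=w_1\cdots w_t$.
- In the *cold* mode, used only for Theorem 3(b), $\Sigma=[K]$ and $w[t]=w_t$.

We write $\sigma\subseteq A$ if all letters of $\sigma$ lie in $A$, and $\mathrm{last}(\sigma)$ for its last letter.

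**Gadgets.** A gadget is a finitely supported random tuple $(x,y,(g_\sigma)_{\sigma\in\Sigma})$. Here $\|x\|\le3$, $y=\pm1$, and each $g_\sigma:\mathbb R^p\to\{\pm1\}$ is locally constant outside a closed nowhere dense set. Its *$w$-view* is $(g_{w[1]},\dots,g_{w[q]})$. The gadget is *confusing* if, for every $w\in[K]^q$, every possible $w$-view and every predictor $h$,

$$\Pr[\ell(h;x,y)=0\mid w\text{-view}]\le\tfrac12+\gamma.$$

**The class.** For each $r=(A,j)$ with $A\subseteq[K]$ and $j\in[N]$, fix a closed ball of radius 4, called *cell $r$*. Place the centers more than 10 apart, and write $A_r=A$. Translate an independent copy $(x_r,y_r,(g_{r,\sigma})_\sigma)$ of the gadget to the center of each cell. Also fix pairwise disjoint countable dense sets $Q_\sigma\subseteq\mathbb R^p$, for $\sigma\in\Sigma$, which do not depend on these copies.

Let $\bar f_\sigma=+1$ outside the cells. For $z$ in cell $r$, let

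$$\bar f_\sigma(z)=\begin{cases}y_r&\text{if }z\in\mathcal U(x_r)\text{ and }\sigma\not\subseteq A_r,\\ g_{r,\sigma}(z)&\text{otherwise.}\end{cases}$$

Obtain $f_\sigma$ by flipping $\bar f_\sigma$ on $Q_\sigma$, except inside the balls $\mathcal U(x_r)$ with $\mathrm{last}(\sigma)\notin A_r$. The class is $\mathcal F=\{f_\sigma:\sigma\in\Sigma\}$, and $\mathscr F$ is the finite set of its possible values.

**Lemma 1 (Only the last letter matters).** *For every $(x,y)\in\mathbb R^p\times\{\pm1\}$, we have $\ell(f_\sigma;x,y)=0$ if and only if $(x,y)=(x_r,y_r)$ for some $r$ with $\mathrm{last}(\sigma)\notin A_r$.*

*Proof.* Every nonempty open set contains a nonempty open set on which $\bar f_\sigma$ is constant. The latter meets both $Q_\sigma$ and its complement. So $f_\sigma$ takes both values on every nonempty open set where the flips are applied.

Suppose $x$ is none of the points $x_r$. Then $\mathcal U(x)$ meets at most one ball $\mathcal U(x_r)$ and is not contained in it. Hence it contains a nonempty open set outside all these balls, and the loss is 1.

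If $x=x_r$ and $\mathrm{last}(\sigma)\in A_r$, the flips are applied inside $\mathcal U(x)$, so the loss is again 1. If $x=x_r$ and $\mathrm{last}(\sigma)\notin A_r$, then $f_\sigma\equiv y_r$ on $\mathcal U(x)$. ∎

**The oracle.** By Lemma 1, the total loss of $f_\sigma$ on a query is a function of $\mathrm{last}(\sigma)$. On call $t$, let $W_t$ be the smallest letter that minimizes it.

In the warm mode, the oracle appends $W_t$ to the word of its previous answer. If it has no previous answer, or that word has length $q$, it starts a new word. In the cold mode, it returns $f_{W_t}$. Both oracles are exact. The first is warm-started and the second is stateless.

We may assume that the learner makes exactly $q$ calls. Its answers are then $f_{W[1]},\dots,f_{W[q]}$, where $W=W_1\cdots W_q$.

**The distribution.** Draw a target letter $T\in[K]$ uniformly and independently of the gadgets. To sample from $P$, form $A\subseteq[K]\setminus\{T\}$ by including each letter independently with probability $1-\delta$. Draw $j\in[N]$ uniformly, and output $(x_r,y_r)$ for $r=(A,j)$. By Lemma 1, $f_T$ has robust risk zero.

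### 4.2 Confusing Gadgets Defeat Every Learner

**Lemma 2.** *Suppose the gadget is confusing. In either mode, every learner with $n$ examples and $q$ calls has expected robust risk at least $\frac12-5\gamma$, averaged over the gadgets and $T$.*

*Proof.* We first show that $T$ rarely occurs in $W$, following Montasser (2026). Condition on all gadgets, the $n$ sampled cells and the learner's randomness. This determines $W$. Let $V$ be the set of letters absent from all the sampled sets $A$. Every target in $V$ gives the sampled cells the same likelihood, so $T$ is conditionally uniform on $V$. Unconditionally, $|V|$ has the law of $1+\mathrm{Bin}(K-1,\delta^n)$. Therefore

$$\Pr[T\text{ occurs in }W]\le q\,\mathbb E\frac1{|V|}=q\,\frac{1-(1-\delta^n)^K}{K\delta^n}\le\gamma.\tag{1}$$

Now condition instead on $T$, the sampled cells, the gadgets in those cells, and the learner's randomness. This fixes the sample. For each fixed $w\in[K]^q$, let $h_w$ be the learner's output when its calls are answered by $f_{w[1]},\dots,f_{w[q]}$. Set $h_w\equiv+1$ if this output is undefined. The actual output is $h_W$.

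Fix $w$ and $A$ with $w\subseteq A$. On a cell $(A,j)$, each $f_{w[t]}$ is the gadget function $g_{w[t]}$ flipped on $Q_{w[t]}$. Thus $h_w$ depends on the gadgets in the unsampled cells $(A,j)$ only through their $w$-views.

Condition on these views and on all other gadgets. Then $h_w$ is fixed, the gadgets in these cells remain independent, and $h_w$ is robustly correct on each of their examples with probability at most $\frac12+\gamma$. By Hoeffding's inequality, it is correct on more than $(\frac12+2\gamma)N$ of them with probability at most $e^{-2\gamma^2N}$.

Take a union bound over the at most $2^KK^q$ pairs $(w,A)$, and add the at most $\gamma N$ sampled cells. With probability at least $1-\gamma$, for every $A$ with $W\subseteq A$, the output $h_W$ fails on at least $(\frac12-3\gamma)N$ of the cells $(A,j)$.

If $T$ does not occur in $W$, the set $A$ of a test example satisfies $W\subseteq A$ with probability at least $(1-\delta)^q\ge1-\gamma$. By (1), the expected risk is at least

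$$(1-2\gamma)(1-\gamma)\left(\tfrac12-3\gamma\right)\ge\tfrac12-5\gamma.\qquad∎$$

### 4.3 A Gadget from Extreme Points

**Lemma 3.** *If $B$ is not a polytope, there is a confusing warm-mode gadget whose classes, for a suitable choice of the sets $Q_\sigma$, have $d\le2$ and $L\le\log_2q+2$.*

*Proof.* The ball $B$ has infinitely many extreme points. Fix a set $Z$ of $K^q$ of them. Draw a uniform bijection $\pi:[K]^q\to Z$ and an independent uniform label $y$. Put

$$E_\sigma=\{\pi(w):\sigma\text{ is a prefix of }w\}.$$

For $E\subseteq Z$, let $g^E$ equal $+1$ on $B\setminus E$ and $-1$ elsewhere. Write $1^t$ for the word of $t$ ones.

- If $y=+1$, let $x=0$ and $g_\sigma=g^{E_\sigma}$.
- If $y=-1$, let $x=2\pi(1^q)$ and $g_\sigma=g^{E_{1^{|\sigma|}}}$.

*The gadget is confusing.* For either label, the $w$-view describes a uniformly random chain $E^1\supset\dots\supset E^q=\{z\}$ of subsets of $Z$ with $|E^t|=K^{q-t}$. So $y$ is uniform given the view. For either label, $z\in\mathcal U(x)$. A predictor is therefore robustly correct with conditional probability at most $1/2$.

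*Types of points.* If $y=-1$, then $\mathcal U(x)\cap B=\{z\}$. Indeed, if $u$ lies in both balls, then $u$ and $2z-u$ lie in $B$, and their midpoint $z$ is extreme. It follows that every $g_\sigma$ equals $-1$ on $\mathcal U(x)$. Hence $\bar f_\sigma=g_{r,\sigma}$ throughout a cell with $y_r=-1$, whatever $A_r$ is.

Choose the sets $Q_\sigma$ to avoid the copies of $Z$ in all cells. Every point then has one of three types.

1. Outside the copies of $Z$, all hypotheses but at most one agree.
2. At a point of $Z$ in a cell with $y_r=+1$, the label is $-1$ exactly for the prefixes of some fixed word. At $\pi(w)$, this word is the longest prefix of $w$ with letters in $A_r$.
3. At a point of $Z$ in a cell with $y_r=-1$, the label is $-1$ exactly for the words up to some fixed length.

*VC dimension.* A shattered triple contains no point of type 1. It contains at most one point of type 3, because the negative sets of such points are nested. So it contains a point of type 2. The hypotheses negative there form a chain of prefixes. Each of the other two points is negative on an initial segment of that chain, so the chain cannot shatter them. Thus $d\le2$.

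*Littlestone dimension.* It suffices to give an online learner with at most $\log_2q+2$ mistakes (Littlestone, 1988). On type 1, predict the common label. A mistake there identifies the target. On type 2, predict $+1$ until the first mistake on this type. After that mistake, at most one consistent word of each length remains.

In all other cases, the label of a consistent word is determined by its length. Predict by majority over the remaining lengths. Each such mistake at least halves their number, which is initially $q$. ∎

### 4.4 A Gadget for Polytopes

We now encode the position of a ball by a random string of digits. One coordinate reads the string forwards and the other reads it backwards, as in the van der Corput point set.

**Lemma 4.** *If $B$ is a polytope and $p\ge2$, there is a confusing warm-mode gadget whose classes have $d\le10$.*

*Proof.* Put $H=\lceil1/\gamma\rceil$, $M=K^q$ and $\Lambda=(H+1)^M$. Identify $[K]^q$ with the positions $[M]$ in lexicographic order. The words with prefix $\sigma$ form an interval $J_\sigma$. Since $K\ge2$, $\sigma$ is a prefix of $u$ exactly when $J_\sigma\supseteq J_u$.

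*Coordinates.* Take a vertex $v$ of $B$ and two edges $[v,v_1]$ and $[v,v_2]$. Put $e_i=(v-v_i)/(2\Lambda)$. There are linear functionals $\varphi_1,\varphi_2$, both maximized over $B$ at $v$, with $\varphi_i(e_j)=\mathbf 1\{i=j\}$. To obtain $\varphi_1$, rescale a functional that exposes the edge $[v,v_2]$, and similarly for $\varphi_2$.

For $a\in[0,\Lambda]^2$, put

$$\bar a=a_1e_1+a_2e_2,\qquad B^+(a)=\mathcal U(\bar a-v),\qquad B^-(a)=\mathcal U(\bar a+v).$$

Coordinatewise, $(\varphi_1,\varphi_2)\le a$ on $B^+(a)$ and $(\varphi_1,\varphi_2)\ge a$ on $B^-(a)$. Moreover,

$$a'\le a\quad\Longrightarrow\quad \bar a'\in B^+(a)\cap B^-(a'),\tag{2}$$

because $v-(\bar a-\bar a')$ is a convex combination of $v,v_1,v_2$. The centers of these balls have norm at most 3.

*The example.* For $\xi\in\{0,\dots,H\}^M$, let

$$a_1(\xi)=\sum_j\xi_j(H+1)^{M-j},\qquad a_2(\xi)=\sum_j\xi_j(H+1)^{j-1},$$

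and write $a(\xi)=(a_1(\xi),a_2(\xi))$. Draw $\omega\in\{0,\dots,H-1\}^M$ and $y$ uniformly and independently. The ball $\mathcal U(x)$ is $B^+(a(\omega))$ if $y=+1$, and $B^-(a(\omega)+(1,1))$ if $y=-1$.

*The functions.* Given $z\in\mathbb R^p$, clip $\lfloor\varphi_1(z)\rfloor$ and $\lfloor\varphi_2(z)\rfloor$ to $[0,\Lambda-1]$. Write the results as $a_1(\xi)$ and $a_2(\zeta)$. The *verdict* of a string at a position is $-1$ if its digit there exceeds that of $\omega$, and $+1$ otherwise. The verdict at a nonexistent position is $+1$.

With $J=J_\sigma$, define $g_\sigma(z)$ by the first applicable rule.

1. If $\xi$ differs from $\omega$ to the left of $J$, use the verdict of $\xi$ at the first such position.
2. If $\zeta$ differs from $\omega$ to the right of $J$, use the verdict of $\zeta$ at the last such position.
3. If $\xi$ differs from $\zeta$ somewhere in $J$, use $+1$.
4. Use the verdict of $\xi$ at the first position to the right of $J$ where it differs from $\omega$.

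*The gadget is confusing.* The function $g_\sigma$ depends neither on $y$ nor on the digits of $\omega$ in $J_\sigma$. Let $j$ be the position of $w$. Then the $w$-view is determined by the digits of $\omega$ other than $\omega_j$.

Condition on those digits. There are $2H$ equally likely values of $(\omega_j,y)$. By (2), for each $1\le s\le H-1$, the values $(s,+1)$ and $(s-1,-1)$ give intersecting balls. A predictor fails on at least one member of each of these disjoint pairs. Its success probability is at most $(H+1)/(2H)\le\frac12+\gamma$.

*Dependence on $\sigma$.* Fix $z$ and write $J=[\alpha,\beta]$. Define four positions that do not depend on $\sigma$:

- $j_1$ is the first position where $\xi\ne\omega$;
- $j_2$ is the last position where $\zeta\ne\omega$;
- $j_3$ is the first position after $j_2$ where $\xi\ne\omega$;
- $j_0$ is the last position before $j_1$ where $\zeta\ne\omega$.

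A missing first position is $M+1$, and a missing last position is $0$.

Rule 1 applies when $j_1<\alpha$, and gives the verdict of $\xi$ at $j_1$. Otherwise, rule 2 applies when $\beta<j_2$, and gives the verdict of $\zeta$ at $j_2$.

Suppose now that $\alpha\le j_1$ and $j_2\le\beta$. We have $\xi=\omega$ before $j_1$ and $\zeta=\omega$ after $j_2$. Hence $\xi=\zeta$ on $J$ exactly when

$$j_0<\alpha,\qquad \beta<j_3,\qquad\text{and}\qquad \xi=\zeta\text{ on }[j_1,j_2].$$

The last condition does not involve $\sigma$, and is vacuous if $j_1>j_2$. If all three hold, rule 4 gives the verdict of $\xi$ at $j_3$. Otherwise rule 3 gives $+1$. So $g_\sigma(z)$ is determined by two threshold comparisons on $\alpha$ and two on $\beta$.

Next let $z\in\mathcal U(x)$. The verdict of $\xi$ at $j_1$ and that of $\zeta$ at $j_2$ both equal $y$. Suppose $J$ contains neither $j_1$ nor $j_2$. If rules 1 and 2 do not apply, then $j_2<\alpha\le\beta<j_1$, so rule 4 applies with $j_3=j_1$. In every case $g_\sigma(z)=y$. Thus $g_\sigma(z)\ne y$ only if $\sigma$ is a prefix of the word at position $j_1$ or $j_2$.

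For the copy of the gadget in cell $r$ and $i\in\{1,2\}$, let $u_i$ be the longest prefix with letters in $A_r$ of the word at position $j_i$, if that position exists. For $z\in\mathcal U(x_r)$ we obtain

$$\bar f_\sigma(z)\ne y_r\iff g_{r,\sigma}(z)\ne y_r\ \text{ and }\ J_\sigma\supseteq J_{u_i}\text{ for some }i.$$

Consequently, at every point of $\mathbb R^p$, the value $\bar f_\sigma(z)$ is determined by at most four threshold comparisons on $\alpha$ and four on $\beta$.

*Counting.* The functions $\bar f_\sigma$ therefore have at most $(4k+1)^2$ patterns on any $k$ points. The sets $Q_\sigma$ are disjoint, so the flips change at most $k$ hypotheses on these points. For $k=11$, there are at most $45^2+11=2036<2^{11}$ patterns. Hence $d\le10$. ∎

### 4.5 Putting the Pieces Together

*Proof of Theorem 1.* Take $\gamma\le\varepsilon/5$. Apply Lemma 2 in the warm mode, with the gadget of Lemma 3 or Lemma 4. Some realization of the gadgets and of $T$ gives at least the average risk. ∎

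*Proof of Corollary 1.* Use Lemma 3 with $q=n$, and change the oracle as follows. If a query contains only examples that it has already seen, it repeats its previous answer. Otherwise, it appends the smallest letter with zero loss on all examples seen so far.

For queries made of training examples, such a letter exists because $T$ is one. Every answer has zero loss, and at most $n$ letters are appended. On all other interactions, let the oracle return any RERM. Pad the final word with ones to obtain $W\in[K]^n$.

The word $W$ is still determined by the gadgets, the sample and the learner's randomness. The times at which the answer changes are determined by the learner's own queries. So its output is still $h_W$, where each $h_w$ is computed from the sample, the randomness and $f_{w[1]},\dots,f_{w[n]}$. These are the only properties of the oracle used in Lemma 2. ∎

## 5 Proof of Theorem 2: Upper Bound for Stateful Oracles

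### 5.1 Perturbations Selected in Advance

The next lemma is a standard consequence of uniform convergence for finite perturbation sets (compare Attias, Kontorovich, and Mansour, 2022). Selecting perturbations before drawing the sample is also the key step in Lemma 1 of Montasser (2026).

**Lemma 5.** *Fix sets $R(x)\subseteq\mathcal U(x)$ with $|R(x)|\le k$. Let $S\sim P^m$, and let $f\in\mathcal F$ be any random hypothesis that is robustly correct on $S$. For an independent $(X,Y)\sim P$,*

$$\Pr[\exists z\in R(X):f(z)\ne Y]=O\!\left(\frac{d\log(2mk)}m\right).$$

*Proof.* We use the following bound of Blumer et al. (1989). Suppose a family of sets has at most $\Pi$ traces on any $2m$ points. For $\epsilon\ge8/m$, the probability that some member of measure greater than $\epsilon$ misses $m$ i.i.d. points is at most $2\Pi\,2^{-\epsilon m/2}$.

Apply this to the sets $\{(x,y):\exists z\in R(x),\ f(z)\ne y\}$, for $f\in\mathcal F$. Sauer's lemma gives $\Pi\le(2mk+1)^d$. Integrating over $\epsilon$ proves the claim. ∎

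### 5.2 Putting the Pieces Together

*Proof of Theorem 2.* For each $x$, build sets $R_0(x)\subseteq R_1(x)\subseteq\dots\subseteq R_q(x)\subseteq\mathcal U(x)$. The set $R_t(x)$ contains exactly one point for each pattern of $(f_1,\dots,f_t)$ on $\mathcal U(x)$, and depends only on $x$ and these $t$ answers. By Sauer's lemma for the dual class, $|R_{t-1}(x)|\le q^{d^\star}$ for $t\le q$.

Call round $t$ *bad* for $(x,y)$ if $f_t(z)\ne y$ for some $z\in R_{t-1}(x)$, and *good* otherwise. The batch $S_t$ is independent of the earlier answers, and $f_t$ is robustly correct on it. Apply Lemma 5 conditionally on the earlier answers. Each round is bad for a test example with probability at most

$$\rho=O\bigl(d(d^\star\log q+\log2m)/m\bigr).$$

Suppose $z\in\mathcal U(x)$ is misclassified in good rounds $t_1<\dots<t_k$. Put $t_0=0$, and let $z_j\in R_{t_j}(x)$ be the representative of $z$, for $0\le j\le k$. If $i\le j$, then $f_{t_i}(z_j)=f_{t_i}(z)\ne y$. If $i>j$, then $z_j\in R_{t_i-1}(x)$, so $f_{t_i}(z_j)=y$.

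For $y=-1$, the points $z_1,\dots,z_k$ give a threshold pattern of size $k$. For $y=+1$, the points $z_0,\dots,z_{k-1}$ give one after reversing both orders. Hence $k\le\tau\le q/4$.

If the majority vote errs somewhere in $\mathcal U(x)$, at least $q/2$ answers err at one point. At least $q/4$ rounds are then bad. By Markov's inequality, this has probability at most $4\rho$. ∎

**Remark (VC dimension one).** The value $d=2$ in Theorem 1 is the smallest possible. Suppose $d=1$, fix an earlier answer $f_s$, and consider examples on which $f^\star$ is robustly correct. For $f\in\mathcal F$, let $C_f$ be the set of examples on which $f$ and $f_s$ misclassify a common perturbation.

These sets form a chain. Otherwise, there would be examples in $C_f\setminus C_{f'}$ and in $C_{f'}\setminus C_f$, and their witnessing perturbations would be shattered by $f^\star,f_s,f,f'$. The proof of Lemma 5, with $\Pi\le2m+1$, now gives $\mathbb E\,P(C_{f_t})=O(\log(2m)/m)$ for $t>s$. A majority of three errs only where two answers err together, so three stateful calls suffice.

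## 6 Proof of Theorem 3: The Line and Stateless Oracles

### 6.1 Upper Bound on the Line

*Proof of Theorem 3(a).* Query $q=d^\star+1$ disjoint batches as in Algorithm 1. An *atom of round $t$* is a maximal set on which $(f_1,\dots,f_{t-1})$ is constant. An *end interval* of $x$ is a closed subinterval of $[x-1,x+1]$ that contains $x-1$ or $x+1$.

Say that $(x,y)$ *passes round $t$* if the following holds: for every end interval $I$ of $x$ and every atom $C$ of round $t$ that meets $I$, the answer $f_t$ takes the value $y$ somewhere on $I\cap C$. Call $(x,y)$ *certified* if it passes every round. The learner predicts $+1$ on the union of the intervals $\mathcal U(x)$ with $(x,+1)$ certified, and $-1$ elsewhere.

Suppose $(x,+1)$ and $(x',-1)$ are certified and $I=\mathcal U(x)\cap\mathcal U(x')$ is nonempty. Then $I$ is an end interval of both points. So each $f_t$ takes both values on the part of every atom of round $t$ that meets $I$. By induction, all $2^q$ patterns of $(f_1,\dots,f_q)$ occur on $I$, contradicting $q>d^\star$. The output is therefore robustly correct on every certified example.

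It remains to bound the probability of failing round $t$. Condition on the earlier answers. For each atom $C$ meeting $\mathcal U(x)$, choose two sequences in $C\cap\mathcal U(x)$ that tend to its supremum and its infimum. Take a sequence to be constant if its limit belongs to the set. Let $R^{(k)}(x)$ collect the $k$th terms of all these sequences, so that $|R^{(k)}(x)|\le2^q$.

An end interval that meets $C$ contains all sufficiently late terms of one of the two sequences. Thus, if $(x,y)$ fails round $t$, then $f_t$ errs on $R^{(k)}(x)$ for all large $k$. By Fatou's lemma and Lemma 5, this has probability $O(d(q+\log m)/m)$. Summing over the $q$ rounds proves the claim. ∎

### 6.2 Lower Bound for Every Norm

*Proof of Theorem 3(b).* We construct a confusing cold-mode gadget. Take $H,M,\Lambda,a_1,\omega,y$ as in Lemma 4, with positions again identified with words in $[K]^q$. Choose a unit vector $v$ and a linear functional $\varphi$ that is maximized over $B$ at $v$, scaled so that $\varphi(v)=\Lambda$. Set

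$$x=\begin{cases}\bigl(a_1(\omega)/\Lambda-1\bigr)v&\text{if }y=+1,\\ \bigl((a_1(\omega)+1)/\Lambda+1\bigr)v&\text{if }y=-1.\end{cases}$$

On $\mathcal U(x)$ we have $\varphi\le a_1(\omega)$ in the first case, and $\varphi\ge a_1(\omega)+1$ in the second.

Given $z$, clip $\lfloor\varphi(z)\rfloor$ to $[0,\Lambda-1]$ and write it as $a_1(\xi)$. For $i\in[K]$, ignore every position whose word contains the letter $i$. Let $g_i(z)$ be the verdict of $\xi$ at the first remaining position where it differs from $\omega$.

If $j$ is the position of $w$, the $w$-view does not depend on $(\omega_j,y)$. Fix the other digits. For $1\le s\le H-1$, the balls for $(s,+1)$ and $(s-1,-1)$ intersect on the line through $v$. As in Lemma 4, the gadget is confusing, and Lemma 2 gives the risk bound.

Finally, fix $z$ and let $j_1$ be the first position where $\xi\ne\omega$. At most $q$ letters ignore $j_1$. All other functions $g_i$ give the verdict of $\xi$ at $j_1$, which equals $y$ when $z\in\mathcal U(x)$. If $j_1$ does not exist, they all give $+1$. So at every point, all but at most $q$ of the functions $\bar f_i$ agree. After the flips, all but at most $q+1$ hypotheses agree.

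No point can therefore split $2q+4$ hypotheses evenly, which gives $d^\star\le2q+3$. Shattering $d$ points requires $2^{d-1}$ hypotheses of each label at each of them, which gives $d\le1+\log_2(q+1)$. ∎
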